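# Stable Continua of Active Indices in Generalized Semi-Infinite Programming with Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth generalized semi-infinite programs in $n$ variables whose index set is a moving $k$-dimensional ellipsoidal surface and whose constraint is a polynomial of degree at most $D$ in the index. The second-order theory of Rückmann and Shapiro requires the active indices to form a nondegenerate manifold. We ask whether this holds at the local minimizers of a generic problem of the class. It does if $k\le 2$ or $D\le 2$. For $k=2$, minimizers with infinitely many active indices occur on an open set of problems if and only if $n\ge D(3D+4)/4$ for even $D$, or $n\ge (D+1)^2$ for odd $D$. For even $D\ge4$, $k\ge D(D+1)/2$ and large $n$, the answer is negative: on an open set of problems the active index set at a minimizer is singular. Nevertheless, for all $n,k,D$, the strict second-order multiplier inequality generically characterizes local minimizers.

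**Mathematics Subject Classifications (2020):** 90C34, 90C46, 90C31, 14P10.

**Key words:** generalized semi-infinite programming, active index set, genericity, second-order optimality conditions, nonnegative polynomials.

## 1. Introduction

We are concerned with the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ x\in S:=\{x\in\mathbb R^n\mid g(x,y)\le0,\ y\in Y(x)\},\tag{1.1}$$

where $g(x,\cdot)$ is a polynomial of degree at most $D$ and

$$Y(x):=\{y\in\mathbb R^{k+1}\mid h(x,y)=0\}$$

is the surface of an ellipsoid. The optimal value function and the active index set at a feasible point $x_0$ are

$$v(x):=\max_{y\in Y(x)}g(x,y),\qquad Y_0(x_0):=\{y\in Y(x_0)\mid g(x_0,y)=0\}.$$

Rückmann and Shapiro [14], building on [15], obtained second-order optimality conditions in two situations. In the first, $Y_0(x_0)$ consists of finitely many nondegenerate maximizers of the lower level problem. In the second, it is a manifold, and the lower level problem is nondegenerate in the normal directions. We refer to both together as the *Morse–Bott condition*.

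If arbitrary smooth perturbations of $g$ are admitted, an infinite active index set at a minimizer is exceptional. The example of one in [14] comes from a rotational symmetry. Often, however, the degree $D$ is part of the model, and perturbations should respect it. This leads to our question.

*When the degree is fixed, can a continuum of active indices survive all small perturbations of the data? If it does, must it be a nondegenerate manifold, so that the theory of [14] covers the generic problem?*

With "generic" and "stable" as defined in Section 3, the answer is as follows.

- If $k\le2$ or $D\le2$, the Morse–Bott condition holds generically at all local minimizers. For $k=2$ we describe the generic active index sets and find the exact number of variables from which continua are stable (Theorem 5.1 and Corollary 6.1).
- If $D\ge4$ is even, $k\ge D(D+1)/2$ and $n$ is large, singular active index sets are stable. For $D=4$, $k=10$ and $n\ge1287$, the suspension of $\mathbb{CP}^3$ occurs stably. In the examples with $D\ge6$, the function $v$ is not even second-order directionally differentiable at the minimizer (Theorem 6.1).
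- For all $n,k,D$, the strict second-order inequality of [14] is generically necessary and sufficient for local optimality, with one multiplier for all directions, whether or not the active index set is singular (Theorem 4.1).

Section 2 discusses zero sets of nonnegative polynomials, and Section 3 states the assumptions. Sections 4 and 5 contain the generic results. The stable examples are constructed in Section 6.

For genericity of the reduction to finitely many constraints under unrestricted smooth perturbations we refer to [11] and, in the generalized case, to [8]. A generic polynomial program has nondegenerate optimizers [13]. This does not settle our question, because the lower level problem at a minimizer of (1.1) is not a generic one. The case $D=2$ belongs to semidefinite programming, where multiple eigenvalues at solutions are a familiar stable phenomenon (cf. [1]).

The closest general results are those of Drusvyatskiy, Ioffe and Lewis [7]. They prove generic strict complementarity, second-order growth and the existence of an active manifold *in the space of decision variables* for semialgebraic problems. Our Proposition 4.1 is a variant of their dimension argument. Those results do not describe the set of active *indices*, or express the curvature term through the lower level problem.

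Contact loci of positive dimension are studied in complex projective geometry in [6]. Determinants of symmetric matrices were connected with nonnegative polynomials by Blekherman, Hauenstein, Ottem, Ranestad and Sturmfels [3], for quartic forms in four variables with ten isolated zeros. Our singular example uses such determinants in more variables.

## 2. General Discussion of Nonnegative Polynomials on the Sphere

Let $k,D\ge1$, and let $\mathbb S\subset\mathbb R^{k+1}$ be the unit sphere. Denote by $V_j$ the space of restrictions to $\mathbb S$ of polynomials of degree at most $j$. Put

$$V:=V_D,\qquad N:=\dim V=\binom{k+D}{k}+\binom{k+D-1}{k},\qquad P:=\{p\in V\mid p\ge0\}.$$

For $p\in P$ define

$$Z(p):=\{\eta\in\mathbb S\mid p(\eta)=0\},\quad I(p):=\{r\in V\mid r=0\text{ on }Z(p)\},\quad s(p):=N-\dim I(p).$$

Let $\delta_\eta\in V^*$ be evaluation at $\eta$. Let $K(p)$ be the convex cone generated by the $\delta_\eta$ with $\eta\in Z(p)$, with $K(p)=\{0\}$ if $Z(p)$ is empty. It spans the annihilator of $I(p)$, so its dimension is $s(p)$. Gradients of functions on $\mathbb S$ are tangential, and $H_p(\eta)$ denotes the positive semidefinite Hessian of $p$ at $\eta\in Z(p)$.

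If $\mathcal M\subset P$ is a manifold through $p$, each $\delta_\eta$ with $\eta\in Z(p)$ attains its minimum over $\mathcal M$ at $p$. Hence

$$T_p\mathcal M\subset I(p).\tag{2.1}$$

For even $D$, let $\Sigma$ be the set of squares $q^2$ such that $q\in V_{D/2}$ has a zero at which $\nabla q=0$. For odd $D$, let $\Sigma:=\emptyset$. The facts on semialgebraic sets used below can be found in [4].

LEMMA 2.1. *There is a finite partition of $P$ into semialgebraic $C^\infty$ manifolds, called strata, such that every stratum $\mathcal M$ has the following properties.*

(a) *The function $s$ is constant on $\mathcal M$, and $\mathcal M$ is contained in $\Sigma$ or disjoint from it.*

(b) *For all $p\in\mathcal M$ and $\eta\in Z(p)$ there is a smooth map $p'\mapsto\eta(p')\in Z(p')$, defined near $p$ in $\mathcal M$, with $\eta(p)=\eta$.*

*Proof.* We show by induction on the dimension that every semialgebraic subset of $P$ has such a partition. First split the set into finitely many semialgebraic manifolds satisfying (a). Let $\mathcal M$ be one of them, and split $\{(p,\eta)\mid p\in\mathcal M,\ \eta\in Z(p)\}$ into finitely many semialgebraic manifolds.

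By Sard's theorem, the critical values of their projections to $\mathcal M$ form a semialgebraic set of dimension less than $\dim\mathcal M$. So does its closure $\mathcal M'$ in $\mathcal M$. Over $\mathcal M\setminus\mathcal M'$ the projections are submersions, and thus have local sections through every point. This gives (b) on $\mathcal M\setminus\mathcal M'$, and the induction hypothesis applies to $\mathcal M'$. □

We fix such a partition. A stratum is called *full* if equality holds in (2.1), that is, if its codimension equals $s(p)$. The next lemma carries the usual proof of Terracini's lemma (cf. [6]) to second order. It requires no regularity of $Z(p)$.

LEMMA 2.2. *Let $p_t=p+tr+\frac12t^2\rho+o(t^2)$ be a smooth curve in a stratum. For every $\eta\in Z(p)$ there is $\bar\zeta\in T_\eta\mathbb S$ such that*

$$\nabla r(\eta)=-H_p(\eta)\bar\zeta,\qquad \rho(\eta)=\bar\zeta^TH_p(\eta)\bar\zeta.\tag{2.2}$$

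*Consequently,*

$$\sup_{\zeta\in T_\eta\mathbb S}\{-2\zeta^T\nabla r(\eta)-\zeta^TH_p(\eta)\zeta\}=\rho(\eta).\tag{2.3}$$

*Proof.* Lemma 2.1(b) provides a smooth curve $\eta_t\in Z(p_t)$ with $\eta_0=\eta$. Put $\bar\zeta:=\dot\eta_0$ and work in normal coordinates at $\eta$. We have $p_t(\eta_t)=0$ and $\nabla p_t(\eta_t)=0$, and therefore $\dot p_t(\eta_t)=0$. Differentiating the last two identities at $t=0$ gives

$$\nabla r(\eta)+H_p(\eta)\bar\zeta=0,\qquad \rho(\eta)+\bar\zeta^T\nabla r(\eta)=0.$$

This is (2.2). The concave function in (2.3) is stationary at $\bar\zeta$, and its value there is $\rho(\eta)$. □

## 3. Assumptions

We denote by $\mathcal P(n,k,D)$ the class of problems (1.1) with the following two properties.

(B1) The function $f$ is $C^\infty$, and $g(x,\cdot)$ is a polynomial of degree at most $D$ whose coefficients are $C^\infty$ functions of $x$.

(B2) The function $h(x,\cdot)$ is a quadratic polynomial whose coefficients are $C^\infty$ functions of $x$. For every $x$, its Hessian is positive definite and its minimum is negative.

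The class carries the topology of $C^2$ convergence, on compact sets, of $f$ and of the coefficients of $g$ and $h$.

DEFINITION 3.1. A property holds *generically* if, for every problem in $\mathcal P(n,k,D)$, it holds for the data

$$f(x)+a^Tx,\qquad g(x,y)+b(y),\qquad h(x,y)$$

for Lebesgue almost all pairs $(a,b)$, where $a\in\mathbb R^n$ and $b$ is a polynomial of degree at most $D$. A type of local minimizer *occurs stably* if every problem in some nonempty open subset of $\mathcal P(n,k,D)$ has a local minimizer of that type.

A type of minimizer which is generically absent cannot occur stably.

By (B2) we can write $h(x,y)=(y-c(x))^TA(x)(y-c(x))-\kappa(x)$ with $A(x)$ positive definite and $\kappa(x)>0$. Then

$$\phi(x,\eta):=c(x)+\kappa(x)^{1/2}A(x)^{-1/2}\eta$$

maps $\mathbb S$ onto $Y(x)$. Define the smooth map

$$G:\mathbb R^n\to V,\qquad G(x)(\eta):=-g(x,\phi(x,\eta)).$$

It depends continuously on the problem, in the sense of $C^2$ convergence on compact sets. We have $S=G^{-1}(P)$. For $x_0\in S$ and $p:=G(x_0)$, the affine map $\phi(x_0,\cdot)$ identifies $Z(p)$ with $Y_0(x_0)$.

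We now recall the objects of [14]. Let $L(x,y,\alpha):=g(x,y)-\alpha h(x,y)$. Each $y\in Y_0(x_0)$ has a unique multiplier $\alpha(y)$ with $\nabla_yL(x_0,y,\alpha(y))=0$. The critical cone is

$$C(x_0):=\{d\mid d^T\nabla f(x_0)\le0,\ \ d^T\nabla_xL(x_0,y,\alpha(y))\le0\text{ for all }y\in Y_0(x_0)\}.$$

With derivatives taken at $(x_0,y,\alpha(y))$, the curvature term is

$$\xi_d(x_0,y):=\sup\{z^T\nabla^2_{yy}L\,z+2d^T\nabla^2_{xy}L\,z+d^T\nabla^2_{xx}L\,d\ \mid\ z^T\nabla_yh+d^T\nabla_xh=0\}.$$

The value $+\infty$ is admitted. If $y=\phi(x_0,\eta)$ and $r:=G'(x_0)d$, then

$$d^T\nabla_xL(x_0,y,\alpha(y))=-r(\eta),\tag{3.1}$$

$$\xi_d(x_0,y)=-G''(x_0)(d,d)(\eta)+\sup_{\zeta\in T_\eta\mathbb S}\{-2\zeta^T\nabla r(\eta)-\zeta^TH_p(\eta)\zeta\}.\tag{3.2}$$

To see this, take a curve $\eta_t$ in $\mathbb S$ through $\eta$ with velocity $\zeta$, put $y_t:=\phi(x_0+td,\eta_t)$, and differentiate twice the identity

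$$L(x_0+td,y_t,\alpha(y))=-G(x_0+td)(\eta_t).$$

The accelerations drop out because $\nabla_yL=0$ and $\nabla p(\eta)=0$. As $\zeta$ varies, $\dot y_0$ runs through all vectors $z$ admitted in the definition of $\xi_d$.

DEFINITION 3.2. The *Morse–Bott condition* holds at $x_0\in S$ if, near each of its points $\eta$, the set $Z(p)$ is a smooth manifold whose tangent space at $\eta$ is $\ker H_p(\eta)$.

Assumptions (A1), (A2), (A6) and (A7) of [14] are automatic in our class. The Morse–Bott condition says that the remaining assumptions (A8) and (A9) of [14, Theorem 4.2] hold at all active indices. If $Y_0(x_0)$ is finite, it amounts to (A3)–(A5).

In [14], (A8) and (A9) are required only at the active indices which maximize (3.1) for a critical direction $d$. This makes no difference below: at generic minimizers, and in our examples, (3.1) vanishes on all of $Y_0(x_0)$ for every critical $d$.

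## 4. Second-Order Optimality Conditions for Generic Problems

In generic statements, $f$, $g$ and $G$ denote the perturbed data.

PROPOSITION 4.1. *Generically in $\mathcal P(n,k,D)$, the following holds at every local minimizer $x_0$. Let $\mathcal M$ be the stratum containing $p=G(x_0)$.*

(a) *The map $G$ is transversal to $\mathcal M$, and $x_0$ is a nondegenerate critical point of $f$ on the manifold $X:=G^{-1}(\mathcal M)$.*

(b) *The stratum $\mathcal M$ is full. In particular, $s(p)\le n$.*

(c) *There is exactly one $\mu\in K(p)$ with $\nabla f(x_0)=G'(x_0)^*\mu$, and it lies in the relative interior of $K(p)$.*

*Proof.* Write $f_a$ and $G_b$ for the perturbed data. The map $(x,b)\mapsto G_b(x)$ is a submersion, since it is affine and onto in $b$. Hence, for almost all $b$, the map $G_b$ is transversal to every stratum. For each such $b$ and almost all $a$, the function $f_a$ is a Morse function on each of the finitely many manifolds $G_b^{-1}(\mathcal M)$. The exceptional pairs $(a,b)$ form a $\sigma$-compact set, so Fubini's theorem gives (a).

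Suppose (a) holds. The Fritz John theorem (see [10]) gives $\lambda_0\ge0$ and $\mu\in K(p)$, not both zero, with $\lambda_0\nabla f_a(x_0)=G_b'(x_0)^*\mu$. By (2.1) and transversality, $G_b'(x_0)^*$ is injective on the span of $K(p)$. Thus we can take $\lambda_0=1$, and $\mu$ is then unique.

Let $\mathcal B$ be the set of pairs $(p,\mu)$ with $p\in P$ and $\mu\in K(p)$ for which the stratum of $p$ is not full or $\mu\notin\operatorname{ri}K(p)$. By Carathéodory's theorem, $\mathcal B$ is semialgebraic. Its part over a stratum which is not full has dimension $\dim\mathcal M+s(p)<N$. Its part over a full stratum has dimension at most $\dim\mathcal M+s(p)-1<N$. Hence $\mathcal B$ is a finite union of manifolds of codimension greater than $N$ in $V\times V^*$.

The map $(x,b,\mu)\mapsto(G_b(x),\mu)$ is a submersion. The preimage of $\mathcal B$ is therefore a finite union of manifolds of dimension less than that of the space of pairs $(a,b)$. Its image under

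$$(x,b,\mu)\mapsto\big(G_b'(x)^*\mu-\nabla f_0(x),\ b\big)$$

is a null set. For $(a,b)$ outside this set, (b) and (c) hold. □

THEOREM 4.1. *Generically in $\mathcal P(n,k,D)$, the following are equivalent for every $x_0\in S$.*

(i) *The point $x_0$ is a local minimizer of (1.1).*

(ii) *There is $c>0$ such that $\psi(x):=\max\{f(x)-f(x_0),v(x)\}\ge c\|x-x_0\|^2$ near $x_0$.*

(iii) *There are $y_1,\dots,y_m\in Y_0(x_0)$ and $\lambda_1,\dots,\lambda_m>0$, where $m=0$ is allowed, such that*

$$\nabla f(x_0)+\sum_{\ell=1}^m\lambda_\ell\nabla_xL(x_0,y_\ell,\alpha(y_\ell))=0,\tag{4.1}$$

$$d^T\nabla^2f(x_0)d+\sum_{\ell=1}^m\lambda_\ell\,\xi_d(x_0,y_\ell)>0,\qquad\forall d\in C(x_0)\setminus\{0\}.\tag{4.2}$$

*Moreover, at a local minimizer $C(x_0)$ is a linear space. For $d\in C(x_0)$, the function $\xi_d(x_0,\cdot)$ is finite on $Y_0(x_0)$ and agrees there with a polynomial of degree at most $D$. The left side of (4.2) is the same for all indices and positive multipliers satisfying (4.1).*

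*Proof.* Assume (i), and take $\mathcal M$, $X$ and $\mu$ from Proposition 4.1. By (3.1), equation (4.1) holds if and only if $\sum\lambda_\ell\delta_{\eta_\ell}=\mu$, where $y_\ell=\phi(x_0,\eta_\ell)$. In particular, it has solutions.

Let $d\in C(x_0)$ and $r:=G'(x_0)d$. The linear function $\langle\cdot,r\rangle$ is nonnegative on $K(p)$, while $\langle\mu,r\rangle=d^T\nabla f(x_0)\le0$. Since $\mu\in\operatorname{ri}K(p)$, this function vanishes on $K(p)$, so $r\in I(p)$. Conversely, $G'(x_0)d\in I(p)$ implies $d\in C(x_0)$. As $\mathcal M$ is full, $C(x_0)=T_{x_0}X$.

Take a smooth curve $x_t=x_0+td+\frac12t^2w+o(t^2)$ in $X$. The curve $G(x_t)$ lies in $\mathcal M$ and has acceleration $\rho=G'(x_0)w+G''(x_0)(d,d)$. By (2.3) and (3.2),

$$\xi_d(x_0,\phi(x_0,\eta))=(G'(x_0)w)(\eta)\qquad\text{for all }\eta\in Z(p).$$

This is the asserted polynomial. The left side of (4.2) now equals

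$$d^T\nabla^2f(x_0)d+\langle\mu,G'(x_0)w\rangle=\frac{d^2}{dt^2}f(x_t)\Big|_{t=0}.$$

It does not depend on the representation of $\mu$. It is positive for $d\ne0$, since $X\subset S$ and $x_0$ is a nondegenerate local minimizer on $X$. This proves (iii) and the additional statements.

The implication from (iii) to (ii) is a standard argument (cf. [5]). If (ii) fails, there are $x_\nu=x_0+t_\nu d_\nu$ with $t_\nu\downarrow0$, $d_\nu\to d\ne0$ and $\psi(x_\nu)\le o(t_\nu^2)$. First-order expansions show that $d\in C(x_0)$. Replace the supremum in (3.2) at $\eta_\ell$ by the value at a vector $\zeta_\ell$, chosen so that the left side of (4.2) becomes a number $\beta>0$. Let $\eta_\ell(t)$ be a smooth curve in $\mathbb S$ through $\eta_\ell$ with velocity $\zeta_\ell$. Taylor's formula and (4.1) give

$$\Big(1+\sum_\ell\lambda_\ell\Big)\psi(x_\nu)\ge f(x_\nu)-f(x_0)-\sum_\ell\lambda_\ell G(x_\nu)(\eta_\ell(t_\nu))=\tfrac12\beta t_\nu^2+o(t_\nu^2),$$

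a contradiction. Finally, (ii) clearly implies (i). □

## 5. Generic Active Index Sets in Low Dimension or Degree

By Proposition 4.1, we have to determine which polynomials lie in full strata. Say that a finite set $\Gamma\subset\mathbb S$ is *independent in degree $j$* if for every $\gamma\in\Gamma$ there is $\chi_\gamma\in V_j$ which equals $1$ at $\gamma$ and vanishes on $\Gamma\setminus\{\gamma\}$.

LEMMA 5.1. *Let $p$ lie in a full stratum. If $Z(p)$ is finite and independent in degree $D-1$, then $H_p(\gamma)$ is positive definite for every $\gamma\in Z(p)$.*

*Proof.* If $l\in V_1$ vanishes at $\gamma$, then $r:=l\chi_\gamma\in I(p)=T_p\mathcal M$. The gradient $\nabla r(\gamma)=\nabla l(\gamma)$ can be any tangent vector. By (2.2), $H_p(\gamma)$ is onto. □

For $k=2$ we use the smooth complex quadric

$$Q:=\{\eta_1^2+\eta_2^2+\eta_3^2=\eta_0^2\}\cong\mathbb{CP}^1\times\mathbb{CP}^1,$$

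whose set of real points is $\mathbb S$. Homogenization identifies $V_j$ with the real forms of degree $j$ on $Q$, that is, with the real sections of $\mathcal O_Q(j)$. Complex conjugation exchanges the two rulings of $Q$. Therefore every effective divisor invariant under conjugation has bidegree $(j,j)$ for some $j$, and is the divisor of a real form of degree $j$.

The next lemma is a form of the classical independence of adjoint conditions.

LEMMA 5.2. *Let $k=2$, $j\ge1$ and $0\ne w\in V_j$. The isolated zeros of $w$ in $\mathbb S$ form a finite set which is independent in degree $j-1$.*

*Proof.* Let $\mathcal C\subset Q$ be the reduced curve underlying the divisor of $w$. It has bidegree $(i,i)$ with $1\le i\le j$. A smooth real point of $\mathcal C$ lies on a real arc, so the isolated zeros are among the finitely many singular points of $\mathcal C$.

Let $\pi:\widetilde{\mathcal C}\to\mathcal C$ be the normalization and $\mathfrak c\subset\mathcal O_{\mathcal C}$ its conductor. The support of $\mathcal O_{\mathcal C}/\mathfrak c$ is the singular set. Adjunction and duality for finite maps (see [9, Section III.7]) give

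$$\omega_{\mathcal C}=\mathcal O_{\mathcal C}(i-2),\qquad \mathfrak c\otimes\omega_{\mathcal C}\cong\pi_*\omega_{\widetilde{\mathcal C}}.$$

Since $\pi^*\mathcal O(1)$ has positive degree on each component of $\widetilde{\mathcal C}$, Serre duality yields

$$H^1(\mathcal C,\mathfrak c(i-1))=H^1(\widetilde{\mathcal C},\omega_{\widetilde{\mathcal C}}\otimes\pi^*\mathcal O(1))=0.$$

Thus sections of $\mathcal O_{\mathcal C}(i-1)$ take arbitrarily prescribed values at the singular points. These sections extend to $Q$, because $H^1(Q,\mathcal O_Q(-1))=0$. Taking real parts gives the required functions in $V_{i-1}\subset V_{j-1}$. □

PROPOSITION 5.1. *Let $k=2$, and let $p\ne0$ lie in a full stratum and have infinitely many zeros. Then $D=2e$ is even, $p=q^2$ for some $q\in V_e$ with $\nabla q\ne0$ on $Z(p)$, and $s(p)=e(3e+2)$.*

*Proof.* Regard $p$ as a form of degree $D$. Let $\mathcal C_1,\dots,\mathcal C_j$ be the irreducible components of its divisor which have infinitely many real points. Each is invariant under conjugation, since two distinct irreducible curves meet in a finite set. Each has a smooth real point lying on no other component of the divisor. Its local equation changes sign there, so its multiplicity is even.

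Let $q$ be a real form with divisor $\mathcal C_1+\dots+\mathcal C_j$, and let $e\ge1$ be its degree. Then $p=q^2w$ with a real form $w$ of degree $D-2e$. The set

$$\Gamma:=\{\eta\in Z(p)\mid q(\eta)\ne0\}$$

is finite and consists of isolated zeros of $w$.

Suppose that $D>2e$. Then $q$ and $w$ have a common complex zero $\sigma\in Q$, and $\sigma\notin\Gamma$. By Lemma 5.2 there are interpolating functions $\chi_\gamma$, $\gamma\in\Gamma$, in $V_{D-2e-1}$. We regard them as forms of degree $D-e-1$. Choose a form $R$ of degree $D-e$ with $R(\sigma)\ne0$, and complex linear forms $l_\gamma$ with $l_\gamma(\sigma)=0$ and $l_\gamma(\gamma)=1$. The form

$$R-\sum_{\gamma\in\Gamma}R(\gamma)\,l_\gamma\chi_\gamma$$

vanishes on $\Gamma$ but not at $\sigma$. Taking the real or the imaginary parts of its coefficients, we obtain a real form $r_1$ of degree $D-e$ with the same two properties.

Now $r:=qr_1\in I(p)=T_p\mathcal M$. Let $\rho\in V$ be the acceleration of a curve in $\mathcal M$ through $p$ with velocity $r$. At a real zero of $q$ we have

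$$H_p=2w\,\nabla q\,\nabla q^T,\qquad \nabla r=r_1\nabla q.$$

If also $\nabla q\ne0$, then (2.2) gives $r_1=-2w\,\bar\zeta^T\nabla q$ and $\rho=2w(\bar\zeta^T\nabla q)^2$. Therefore

$$r_1^2=2w\rho\tag{5.1}$$

at infinitely many points of each $\mathcal C_i$. Both sides are forms of degree $2D-2e$, so (5.1) holds on all of $\mathcal C_1\cup\dots\cup\mathcal C_j$. At $\sigma$ it gives $r_1(\sigma)=0$, a contradiction.

Thus $D=2e$, and $p=q^2$ after scaling $q$. A form vanishing on $Z(p)$ vanishes on every $\mathcal C_i$, and so is divisible by $q$. Hence $I(p)=qV_e$. Since $\dim V_e=(e+1)^2$, we get

$$s(p)=(2e+1)^2-(e+1)^2=e(3e+2).$$

Finally, the elements of $V_e$ with a singular real zero form a semialgebraic set which meets every line parallel to the constants in finitely many points. Consequently $\dim\Sigma<\dim V_e=\dim\mathcal M$. By Lemma 2.1(a), $p\notin\Sigma$. □

THEOREM 5.1. *If $k\le2$ or $D\le2$, then generically in $\mathcal P(n,k,D)$ the Morse–Bott condition holds at every local minimizer $x_0$. For $k=2$, generically one of the following cases occurs at each such point.*

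(a) *The set $Y_0(x_0)$ has at most $n$ points.*

(b) *The degree $D$ is even, $n\ge D(3D+4)/4$, and $Y_0(x_0)$ is a smooth compact curve. On $Y(x_0)$, the function $-g(x_0,\cdot)$ is the square of a polynomial of degree $D/2$.*

(c) *We have $n\ge(D+1)^2$ and $Y_0(x_0)=Y(x_0)$.*

*Proof.* By Proposition 4.1, $p=G(x_0)$ lies in a full stratum and $s(p)\le n$. If $p=0$ or $Z(p)=\emptyset$, the Morse–Bott condition is trivial. For $k=2$ these possibilities give (c) and (a). We exclude them from now on.

Let $k=2$. If $Z(p)$ is finite, Lemmas 5.2 and 5.1 show that its points are nondegenerate and that their number is $s(p)$. If it is infinite, Proposition 5.1 gives (b), and $H_p=2\nabla q\nabla q^T$ has the required kernel.

Let $k=1$. The nonnegative trigonometric polynomial $p$ has at most $D$ zeros. The products $\prod_{\gamma'\in Z(p)\setminus\{\gamma\}}(1-\eta^T\gamma')$ show that $Z(p)$ is independent in degree $D-1$, so Lemma 5.1 applies.

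Let $D\le2$ and $\gamma\in Z(p)$. Adding a suitable multiple of $\|\eta\|^2-1$, we can write $p(\eta)=(\eta-\gamma)^TB(\eta-\gamma)$ with $B$ symmetric. The lines joining $\gamma$ to other points of $\mathbb S$ are dense among all lines through $\gamma$, so $B$ is positive semidefinite. Thus $Z(p)=\mathbb S\cap(\gamma+\ker B)$. If this is a single point, Lemma 5.1 applies. Otherwise the intersection is transversal, and its tangent space at $\eta$ is $T_\eta\mathbb S\cap\ker B=\ker H_p(\eta)$. □

## 6. Examples

All our examples come from the following criterion. The perturbations it allows include those of $h$.

PROPOSITION 6.1. *Let $\Theta$ be an open subset of a Euclidean space, $\Phi:\Theta\to V$ a smooth map with values in $P$, and $p_0=\Phi(\theta_0)$. Suppose that:*

(a) *the range of $\Phi'(\theta_0)$ is $I(p_0)$;*

(b) *for every $\eta$ in a dense subset of $Z(p_0)$ there is a continuous map $\theta\mapsto\eta(\theta)\in Z(\Phi(\theta))$, defined near $\theta_0$, with $\eta(\theta_0)=\eta$.*

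*If $n\ge s(p_0)$, then local minimizers $x_0$ with*

$$G(x_0)\in\Phi(\Theta),\qquad G'(x_0)\,C(x_0)\subset I(G(x_0))$$

*occur stably in $\mathcal P(n,k,D)$. If $n\ge N$, one can require in addition that $G'(x_0)$ be onto.*

*Proof.* Put $s:=s(p_0)$. Restrict $\Phi$ to a small neighborhood of $\theta_0$ in an affine subspace complementary to $\ker\Phi'(\theta_0)$. It then parametrizes a manifold $\mathcal M\subset P$ of codimension $s$. Choose $\eta_1,\dots,\eta_s$ in the dense set of (b) so that the $\delta_{\eta_\ell}$ form a basis of the annihilator of $I(p_0)$. For $\theta$ near $\theta_0$, the functionals $\delta_{\eta_\ell(\theta)}$ remain independent. By (2.1), they form a basis of the annihilator of $T_{\Phi(\theta)}\mathcal M$.

Choose a linear map $E:\mathbb R^n\to V$ with $\operatorname{range}E+I(p_0)=V$, and take it onto if $n\ge N$. Consider a reference problem with

$$h_0(x,y)=\|y\|^2-1,\qquad G_0(x)=p_0+Ex,\qquad f_0(x)=\tfrac12\|x\|^2+\sum_{\ell=1}^s(Ex)(\eta_\ell).$$

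The map $G_0$ is transversal to $\mathcal M$ at $0$. On $G_0^{-1}(\mathcal M)$ we have $f_0(x)\ge\frac12\|x\|^2$, so $0$ is a strict minimizer there.

Take a problem close to the reference problem. By the implicit function theorem, $G^{-1}(\mathcal M)$ is locally a graph close to $G_0^{-1}(\mathcal M)$. Hence $f$ has a local minimizer $x_0$ on it, and $x_0\to0$ as the problem tends to the reference problem. Write $G(x_0)=\Phi(\theta)$. Lagrange's rule gives

$$\nabla f(x_0)=\sum_\ell\lambda_\ell\,G'(x_0)^*\delta_{\eta_\ell(\theta)}.$$

The vectors $G'(x_0)^*\delta_{\eta_\ell(\theta)}$ tend to the independent vectors $E^*\delta_{\eta_\ell}$, whose sum is $\nabla f_0(0)$. Thus $\lambda_\ell\to1$.

For all sufficiently close problems, the function

$$x\mapsto f(x)-\sum_\ell\lambda_\ell\,G(x)(\eta_\ell(\theta))$$

is therefore at most $f$ on $S$, with equality at $x_0$. Its gradient vanishes at $x_0$, and its Hessian there is close to the identity. Hence $x_0$ is a strict local minimizer of (1.1).

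If $d\in C(x_0)$ and $r=G'(x_0)d$, then $r(\eta_\ell(\theta))\ge0$ for all $\ell$, while $\sum\lambda_\ell r(\eta_\ell(\theta))\le0$. All these values vanish, so $r\in T_{\Phi(\theta)}\mathcal M\subset I(G(x_0))$. □

EXAMPLE 6.1. Let $k=2$, $D=2e$ and $q_0:=\prod_{i=1}^e(\eta_3-c_i)$, with distinct $c_i\in(-1,1)$. Put $\Phi(q):=q^2$ for $q\in V_e$ near $q_0$. The divisor of $q_0$ consists of $e$ distinct irreducible conics, each containing a real circle. Hence $I(q_0^2)=q_0V_e$, which is condition (a). Condition (b) follows from the implicit function theorem. Thus active index sets consisting of $e$ disjoint closed curves occur stably when $n\ge e(3e+2)$.

The constant map $\Phi=0$ also satisfies (a) and (b). So, for any $D$, the case $Y_0(x_0)=Y(x_0)$ occurs stably when $n\ge N$. Together with Theorem 5.1, this proves the following.

COROLLARY 6.1. *Local minimizers with infinitely many active indices occur stably in $\mathcal P(n,2,D)$ if and only if*

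$$n\ge\begin{cases}D(3D+4)/4,& D\text{ even},\\ (D+1)^2,& D\text{ odd}.\end{cases}$$

*Remark 6.1.* In [14, Example 5.2], the function $-g(x_0,\cdot)$ equals $y_3^2$ on the sphere bounding the index set. This is the configuration of Example 6.1 with $e=1$, but with only two decision variables. In our class it becomes stable exactly at five.

EXAMPLE 6.2. Let $D\ge4$ be even and let $J$ be the standard real symplectic $D\times D$ matrix. The antilinear map $\mathbf jz:=J\bar z$ on $\mathbb C^D$ satisfies $\mathbf j^2=-1$. Put

$$U:=\{u\in\mathbb C^{D\times D}\mid u^T=u,\ uJ=J\bar u\},\qquad F(u):=\det u,\qquad U_0:=\{u\in U\mid F(u)=0\}.$$

The space $U$ is the fixed space of the antilinear involution $u\mapsto J\bar uJ^T$ of the complex symmetric matrices. It is therefore a real form of that space, of dimension $D(D+1)/2$. We give it the Frobenius norm.

The function $F$ is the Study determinant (see [2]), and $F\ge0$ on $U$. Indeed, every $u\in U$ commutes with $\mathbf j$. Its nonreal eigenvalues therefore come in conjugate pairs. The generalized eigenspaces of its real eigenvalues are $\mathbf j$-invariant, and hence of even dimension.

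LEMMA 6.1. *The ideal of real polynomials on $U$ which vanish on $U_0$ is generated by the first partial derivatives $\partial_iF$.*

*Proof.* The derivatives vanish on $U_0$ because $F\ge0$. Conversely, let $R$ vanish on $U_0$, and extend it to a polynomial on the complex symmetric matrices. The matrix

$$\sum_{i=1}^{D/2-1}(z_iz_i^T+w_iw_i^T),\qquad z_i,w_i\in\mathbb C^D,\tag{6.1}$$

belongs to $U_0$ whenever $w_i=J\bar z_i$ for all $i$. These equations define a real form of the space of all $(z_i,w_i)$, which is Zariski dense. Hence $R$ vanishes on all matrices (6.1), that is, on all complex symmetric matrices of rank at most $D-2$.

The ideal of this variety is generated by the minors of order $D-1$ (see [12]). These minors span the same complex space as the $\partial_iF$. Taking real parts completes the proof. □

In particular, no nonzero linear form vanishes on $U_0$. The identity matrix lies in $U\setminus U_0$. Thus $U_0=-U_0$ is a closed cone which is not a linear space.

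THEOREM 6.1. *Let $D\ge4$ be even, $k\ge D(D+1)/2$ and $n\ge N$. There is a nonempty open subset of $\mathcal P(n,k,D)$ in which every problem has a local minimizer $x_0$ with the following properties.*

(i) *There is $y^*\in Y_0(x_0)$ near which $Y_0(x_0)$ is not a $C^1$ manifold. No estimate $-g(x_0,y)\ge c\operatorname{dist}(y,Y_0(x_0))^\beta$ with $c>0$ and $0<\beta<D$ holds on $Y(x_0)$ near $y^*$.*

(ii) *For every $d\in C(x_0)$, the expression (3.1) vanishes on $Y_0(x_0)$. Hence assumption* (A8) *of [14] fails in every critical direction.*

(iii) *If $D=4$ and $k=10$, so that $N=1287$, then $Y_0(x_0)$ is homeomorphic to the suspension of $\mathbb{CP}^3$.*

(iv) *If $D\ge6$, there is a direction $d$ with $v'(x_0,d)=0$ and $v(x_0+td)/t^2\to+\infty$ as $t\downarrow0$. Thus $v$ is not second-order directionally differentiable at $x_0$.*

*Proof.* Write points of $\mathbb R^{k+1}$ as

$$(u,u',\tau)\in U\times\mathbb R^{k-\dim U}\times\mathbb R.$$

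Let $\Theta$ be the open set of surjective affine maps $M:\mathbb R^{k+1}\to U$ which vanish somewhere in the open unit ball. Put

$$\Phi(M):=(F\circ M)|_{\mathbb S}\in P,\qquad M_0(u,u',\tau):=u,\qquad p_0:=\Phi(M_0).$$

We verify the hypotheses of Proposition 6.1.

The range of $\Phi'(M_0)$ consists of the functions $\sum_il_i\,\partial_iF(u)$ with $l_i$ affine. It is contained in $I(p_0)$. Conversely, let $r\in I(p_0)$. Using the equation of the sphere, write

$$r=r_0(u,u')+\tau\,r_1(u,u'),\qquad \deg r_0\le D,\quad\deg r_1\le D-1.$$

If $u\in U_0$ and $\|(u,u')\|<1$, both points of $\mathbb S$ above $(u,u')$ belong to $Z(p_0)$. So $r_0$ and $r_1$ vanish at $(u,u')$. Being polynomials, they vanish on the whole cone $U_0\times\mathbb R^{k-\dim U}$.

Expand them in powers of $u'$ and apply Lemma 6.1 to the coefficients. Since the $\partial_iF$ are homogeneous of degree $D-1$, we find that $r_0$ is a combination of them with affine coefficients, and $r_1$ is a combination with constant coefficients. This proves (a).

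The points of $Z(p_0)$ with $\tau\ne0$ are dense in $Z(p_0)$, because $U_0$ is a cone. At such a point $\eta$, the map $M_0|_{\mathbb S}$ is a submersion. The equation $M(\eta(M))=M_0(\eta)$ therefore has a smooth local solution $\eta(M)\in\mathbb S$ with $\eta(M_0)=\eta$. This proves (b).

Proposition 6.1 now gives an open set of problems with local minimizers $x_0$ for which (ii) holds, $G'(x_0)$ is onto, and

$$p:=G(x_0)=(F\circ M)|_{\mathbb S}\qquad\text{for some }M\in\Theta.$$

To prove (i), note that $M^{-1}(0)$ is an affine space of positive dimension which meets the open ball. It crosses $\mathbb S$ transversally at some point $\eta^*$, so $M|_{\mathbb S}$ is a submersion there. In suitable local coordinates $(u,u')$ on $\mathbb S$ centered at $\eta^*$, we have

$$p=F(u),\qquad Z(p)=U_0\times\mathbb R^{k-\dim U}.$$

A closed cone which is a $C^1$ manifold near its vertex equals its tangent space there. As $U_0$ is not linear, $Z(p)$ is not a $C^1$ manifold near $\eta^*$.

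Fix a unit vector $u^*\in U\setminus U_0$. At the point $(\epsilon u^*,0)$, the value of $p$ is $\epsilon^DF(u^*)$, while the distance to $Z(p)$ is at least a constant multiple of $\epsilon$. This proves (i) with $y^*=\phi(x_0,\eta^*)$.

For (iii), choose affine coordinates $(u,\tau)$ on $\mathbb R^{11}$ with $u=M(\eta)$ and with origin in the open unit ball. Then $Z(p)$ is the intersection of the cone $U_0\times\mathbb R$ with the boundary of a convex neighborhood of the origin. By radial projection, it is homeomorphic to the suspension of $\{u\in U_0\mid\|u\|=1\}$.

The isometry $u\mapsto Ju$ identifies $U$ with the skew-Hermitian $4\times4$ matrices commuting with $\mathbf j$. A nonzero singular matrix of this kind has eigenvalues $0,0,\pm i\lambda$ with $\lambda>0$. It equals

$$i\lambda(\Pi_\Lambda-\Pi_{\mathbf j\Lambda}),$$

where $\Lambda$ is the eigenline of $i\lambda$ and $\Pi$ denotes orthogonal projection. Every complex line $\Lambda\subset\mathbb C^4$ arises, since $\mathbf j\Lambda\perp\Lambda$. The norm fixes $\lambda$, so the unit vectors of $U_0$ form a copy of $\mathbb{CP}^3$.

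For (iv), observe that $\pm u^*\notin U_0$. By compactness there is $\varepsilon>0$ such that

$$\omega(u):=\|u\|^2-(1+\varepsilon)\langle u,u^*\rangle^2$$

is nonnegative on $U_0$. Choose $d$ with $G'(x_0)d=r:=(\omega\circ M)|_{\mathbb S}$. Then $r\ge0$ on $Z(p)$ and $r(\eta^*)=0$. Danskin's formula (see [5]) gives $v'(x_0,d)=-\min_{Z(p)}r=0$.

Evaluating $G(x_0+td)$ at the point with local coordinates $(\epsilon u^*,0)$, we get

$$v(x_0+td)\ge\varepsilon t\epsilon^2-F(u^*)\epsilon^D-c_1t^2$$

for all small $t,\epsilon>0$, with a constant $c_1$. The choice $\epsilon^{D-2}=\varepsilon t/(2F(u^*))$ yields

$$v(x_0+td)\ge c_2\,t^{D/(D-2)}-c_1t^2$$

with $c_2>0$. Since $D/(D-2)\le3/2$, assertion (iv) follows. □

*Remark 6.2.* Theorem 4.1 applies to a dense set of the problems in Theorem 6.1. For these, inequality (4.2) characterizes the local minimizers although the hypotheses of [14] fail. For $D\ge6$, the second-order differentiability of $v$ from which it was derived there fails as well.

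*Remark 6.3.* Theorems 5.1 and 6.1 do not cover all pairs $(k,D)$. We do not know the smallest $k$ for which the Morse–Bott condition can fail stably; it lies between $3$ and $10$. We also do not know whether it can fail stably for odd $D$, or at a minimizer with a finite active index set.
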